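\documentclass[10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\Cs}{C_{\mathrm s}}
\newcommand{\Ct}{C_{\mathrm t}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\SubOpt}{SubOpt}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator*{\argmin}{argmin}

\title{Near-Optimal Active Multi-Task RLHF with Heterogeneous Coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In active multi-task reinforcement learning from human feedback (RLHF), a learner divides its labeling budget among $M$ source tasks whose rewards share a $k$-dimensional subspace of $\R^d$ with a target task. Chen and Wang bounded the sample complexity when all tasks have comparable, positive definite Fisher information. We remove this assumption. The information matrices may be unrelated and all singular, provided that the tasks jointly identify the parameters. For small $\varepsilon$, our algorithm finds an $\varepsilon$-optimal policy from $\mathcal O((d-k)\Cs^*\varepsilon^{-2}\log(M/\delta))$ source samples and $\mathcal O(k\Ct^*\varepsilon^{-2}\log(1/\delta))$ target samples. Here $\Cs^*$ is the coverage of the optimal policy under the allocation best suited to that policy, and $\Ct^*$ is its coverage by the target data within the latent space. The algorithm knows neither coefficient, nor $k$. For every configuration of tasks with $k\ge2$, a local lower bound against all adaptive algorithms matches both terms up to the logarithms. Under the earlier assumptions, the factor $k(d+M)$ in the source complexity becomes $d-k$.
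\end{abstract}

\section{Introduction}

RLHF aligns a language model by fitting a reward to human comparisons of its responses \cite{christiano,ouyang}. Comparisons from the users of interest are often scarce, so it is natural to borrow data from related groups of users through a shared representation. One must then decide how many comparisons to request from each group.

Chen and Wang \cite{cw} studied this question for linear contextual dueling bandits. They write the target parameter as a combination of the source parameters, with coefficient vector $\nu^*$ of least $\ell_1$-norm, and sample the sources according to an estimate of $|\nu^*|$. For small $\varepsilon$, their main theorem gives an $\varepsilon$-optimal policy from
\begin{align}\label{eq:old}
N=\tilde{\mathcal O}\big(C^*\|\nu^*\|_1^2\,k(d+M)\,\varepsilon^{-2}\big),\qquad n=\tilde{\mathcal O}\big(C^*k\,\varepsilon^{-2}\big)
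\end{align}
source and target samples, where $C^*$ is a coverage coefficient of the optimal policy.

That theorem requires the Fisher information of every task to be within constant factors of one positive definite matrix. Preference data can violate this requirement in two ways. Different groups see different prompts, so a group may carry no information about most features. Also, a group with strong preferences saturates the logistic link and gives exponentially little information, even on identical prompts. In either case $\nu^*$ no longer says which sources to sample. A new difficulty appears as well: the best allocation now depends on the optimal policy, which is the object being learned.

In this paper, we show that a single allocation competes with all policy-specific allocations at once. Our contributions are as follows.
\begin{itemize}
\item We replace scalar task relevance by a vector-valued relevance, which allows different sources to cover different features. It defines a coefficient $\Cs^*$ that is $\mathcal O(C^*\|\nu^*\|_1^2)$ under the assumptions of \cite{cw}, and is finite even if no single task covers the optimal policy (Proposition~\ref{prop:rel}).
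\item We achieve suboptimality $\tilde{\mathcal O}\big(\sqrt{k\Ct^*/n}+\sqrt{(d-k)\Cs^*/N}\big)$ under boundedness and joint identifiability alone (Theorem~\ref{thm:upper}). The algorithm combines a determinant-optimal design with pessimism over an intersection of ellipsoids, one for each task.
\item We prove a lower bound of this form, with $k-1$ in place of $k$, around every admissible configuration of task parameters and feature distributions (Theorem~\ref{thm:lower}).
\end{itemize}
We also show that the $\ell_1$ allocation can lose a factor of order $M/\log M$, whichever estimator it is paired with (Example~\ref{ex:sat}).

\subsection{Related Works}

\paragraph{Contextual Dueling Bandits.} Zhu, Jordan and Jiao \cite{zhu} analyzed pessimistic maximum likelihood for one task. Li, Ma and Srebro \cite{lms} showed that the shape of the confidence set matters for pessimism, and proved lower bounds over classes with bounded coverage. Shared reward representations are studied in \cite{park,sharedrep}. Li, Simchi-Levi and Sun \cite{lss} developed efficient inference for low-rank Bradley--Terry models through the Fisher information on the tangent space. Our estimator uses the same classical one-step principle.

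\paragraph{Multi-task Learning.} Guarantees for passively learned linear representations appear in \cite{du,tjj}. Recent work treats sharp subspace estimation with full-rank designs \cite{cck} and the screening of sources \cite{wms}. Active source sampling was introduced in \cite{cdj}, and the $\ell_1$ allocation is due to \cite{wcjd}. Chen et al.\ \cite{chdjs} select tasks by optimal design. These three papers concern regression, and their guarantees assume identical or comparable input covariances. The closest work to ours is \cite{cw}, whose model and two-phase plan we keep.

\paragraph{Optimal Design.} Proposition~\ref{prop:rel}(a) is a version of Elfving's theorem \cite{elfving} for multiresponse experiments \cite{dhl,sagnol}. The trace bound in Proposition~\ref{prop:design} is the Kiefer--Wolfowitz argument \cite{kw}, in Kiefer's form for a subset of the parameters \cite{kiefer}. Determinant-optimal designs have been used for single-task preference elicitation \cite{dope}, and pilot estimates of Fisher information for active maximum likelihood \cite{ckns}. What we add is the guarantee against the best policy-specific allocation, and the lower bound built from the same design.

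\subsection{Notations}

Let $[M]=\{1,\dots,M\}$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $A^+$ for the pseudoinverse. For $A\succeq0$, let $\|v\|_A^2=v^\top Av$. The columns of $\Delta\in\R^{d\times(M+1)}$ are $\Delta_0,\dots,\Delta_M$, and those of $\Theta$ are $\theta_0,\dots,\theta_M$. The symbol $\tilde{\mathcal O}$ suppresses logarithms.

\section{Preliminaries}

Task $0$ is the target and tasks $1,\dots,M$ are the sources. In task $m$, action $a$ in context $s$ has reward $\phi(s,a)^\top\theta_m^*$, for a known feature map $\phi$ into $\R^d$. A query to task $m$ returns an independent pair $(x,y)$. The feature difference $x=\phi(s,a^1)-\phi(s,a^2)$ has an unknown law $\mathcal D_m$, and the preference $y\in\{0,1\}$ satisfies
\[
\mathbb P(y=1\mid x)=\mu(x^\top\theta_m^*),\qquad \mu(t)=1/(1+e^{-t}).
\]
Let $\Theta^*=[\theta_0^*,\dots,\theta_M^*]$ have unknown rank $k$ and smallest nonzero singular value $\sigma_k$. Write $\Theta^*=BW$, where $B\in\R^{d\times k}$ has orthonormal columns. We take $\theta_0^*\ne0$, since otherwise all policies are optimal. The target need not lie in the span of the sources.

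\begin{assumption}\label{as:bound}
Each $\theta_m^*$ is an interior point of a known compact set $\Omega_m$. For all $\theta\in\Omega_m$ and all $x$ in the support of $\mathcal D_m$, we have $\|x\|\le B_x$, $\|\theta\|\le B_\theta$ and $|x^\top\theta|\le L$.
\end{assumption}

This is the usual boundedness condition; the interior requirement can be met by slightly enlarging the domains. Put $\Omega=\prod_m\Omega_m$ and $\kappa=1/\mu'(L)$.

\paragraph{Active Multi-task Learning.} The learner may make $N$ source queries in total and $n$ target queries, choosing each task adaptively. We denote the budget ratio by $\tau=n/N$.

\paragraph{Fisher Information Assumption.} Let $E_m=\E_{x\sim\mathcal D_m}[\mu'(x^\top\theta_m^*)xx^\top]$. The conditions of \cite{cw} include
\begin{align}\label{eq:comparable}
\theta_0^*=\sum_{m=1}^M\nu_m^*\theta_m^*,\qquad C_1E\preceq E_m\preceq C_2E\quad(0\le m\le M)
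\end{align}
for some $E\succ0$ and constants $C_1,C_2>0$. We use the following weaker condition.

\begin{assumption}[Joint identifiability]\label{as:id}
There is $\gamma>0$ such that every $\Theta\in\Omega$ of rank at most $k$ satisfies
\[
\sum_{m=0}^M\|\theta_m-\theta_m^*\|_{E_m}^2\ge\gamma\|\Theta-\Theta^*\|_F^2 .
\]
\end{assumption}

It holds whenever all $E_m$ are positive definite, however different they are. It can also hold when all are singular (Example~\ref{ex:disjoint}). The constant $\gamma$ will affect only a sample size threshold that does not depend on $\varepsilon$.

\paragraph{Learning Objective.} Given a context distribution $\rho$, put $u_\pi=\E_{s\sim\rho}[\phi(s,\pi(s))]$. Let $\pi^*$ be an optimal target policy and $u^*=u_{\pi^*}$. A policy is $\varepsilon$-optimal if
\[
\SubOpt(\pi)=(u^*-u_\pi)^\top\theta_0^*\le\varepsilon .
\]
As in \cite{cw}, $\rho$ is known and maxima over policies are assumed to be attained.

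\section{Algorithm and Theory}

We first describe the design that one would use if the tasks were known. We then give an algorithm that learns it, followed by the lower bound.

\subsection{Relevance and Design for Known Tasks}\label{sec:known}

The first-order perturbations of $\Theta^*$ that preserve its rank form the tangent space
\[
T=\{DW+BF:\ D\in\R^{d\times k},\ F\in\R^{k\times(M+1)}\}.
\]
A \emph{design} is a vector $\xi=(\xi_1,\dots,\xi_M)$ of positive numbers with sum one. We always set $\xi_0=\tau$. The information that a design carries about the target parameter is the symmetric matrix $J(\xi)$ defined by
\begin{align}\label{eq:J}
v^\top J(\xi)v=\min\Big\{\sum_{m=0}^M\xi_m\|\Delta_m\|_{E_m}^2:\ \Delta\in T,\ \Delta_0=v\Big\}.
\end{align}
Lemma~\ref{lem:basic} shows that $J(\xi)\succ0$ and $B^\top E_0B\succ0$, and that the minimizer is unique and linear in $v$. We write the minimizer as $Av=[A_0v,\dots,A_Mv]$, where $A_0=I$.

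Let $\Pi=B(B^\top E_0B)^{-1}B^\top E_0$ and $u^\perp=(I-\Pi)^\top u$. Define the \emph{target coverage} and \emph{source coverage} by
\begin{align}\label{eq:coverage}
\Ct(u)=\|B^\top u\|_{(B^\top E_0B)^{-1}}^2,\qquad \Cs(u)=\inf_{\xi}\|u^\perp\|_{J(\xi)^{-1}}^2,
\end{align}
and put $\Ct^*=\Ct(u^*)$ and $\Cs^*=\Cs(u^*)$. The design in $\Cs^*$ is chosen with knowledge of the optimal policy.

\begin{proposition}[Vector-valued task relevance]\label{prop:rel}
Under Assumptions \ref{as:bound} and \ref{as:id}, the following hold for every $u\in\R^d$.
\begin{itemize}
\item[(a)] With the infimum taken over $z_m\in\operatorname{range}(E_m)$ satisfying $B^\top z_m=0$,
\[
\Cs(u)=\inf\bigg\{\frac1\tau\|z_0\|_{E_0^+}^2+\Big(\sum_{m=1}^M\|z_m\|_{E_m^+}\Big)^2:\ \sum_{m=0}^Mz_m\theta_m^{*\top}=u^\perp\theta_0^{*\top}\bigg\}.
\]
\item[(b)] If $E_0\succ0$, then $\Ct(u)+\tau\Cs(u)\le\|u\|_{E_0^{-1}}^2$.
\item[(c)] Under \eqref{eq:comparable}, $\Ct(u)\le C_1^{-1}\|u\|_{E^{-1}}^2$ and $\Cs(u)\le C_2C_1^{-2}\|\nu^*\|_1^2\|u\|_{E^{-1}}^2$, for every $\tau$.
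\end{itemize}
\end{proposition}

Scalar relevance corresponds to the particular choice $z_0=0$, $z_m=\nu_m^*u^\perp$, in which all sources are asked about the same direction.

Our design does not depend on $u$. It solves the concave maximization problem
\begin{align}\label{eq:design}
\xi^\circ\in\argmax_{\xi\in\Xi}\ \log\det J(\xi),\qquad \Xi=\{\text{designs with }\xi_m\ge1/(2M)\text{ for all }m\in[M]\}.
\end{align}
With $J$ and $A_m$ evaluated at $\xi^\circ$, define
\begin{align}\label{eq:G}
G_0=\tau\Pi^\top E_0\Pi,\qquad G_m=\tau(I-\Pi)^\top E_0(I-\Pi)+A_m^\top E_mA_m\quad(m\in[M]).
\end{align}

\begin{proposition}[One design controls all designs]\label{prop:design}
Under Assumptions \ref{as:bound} and \ref{as:id}, $J=G_0+\sum_{m=1}^M\xi_m^\circ G_m$ and
\begin{align}\label{eq:trace}
\tr(G_0J^{-1})=k,\qquad \max_{m\in[M]}\tr(G_mJ^{-1})\le2(d-k).
\end{align}
Moreover, $\|(I-\Pi)v\|_{J(\xi)}\le\max_{m\in[M]}\|v\|_{G_m}$ for every design $\xi$ and every $v\in\R^d$.
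\end{proposition}

Thus an estimation error with covariance $J^{-1}/N$ is small in each of $M+1$ seminorms, and these control the error in the norm of every other design. Both propositions are proved in Appendix~\ref{app:known}.

\subsection{Results for the Unknown Task Relevance Setting}

\paragraph{Estimating the design.} Draw $n^\pre=\lfloor\min\{N/(2M),n/2\}\rfloor$ samples from each task. With $\ell(t,y)=yt-\log(1+e^t)$, compute
\begin{gather}
\Theta^\pre\in\argmin_{\Theta\in\Omega}\ \mathcal L(\Theta)+N^{-1/4}\rank\Theta,\qquad
\mathcal L(\Theta)=-\frac1{n^\pre}\sum_{m=0}^M\sum_{i=1}^{n^\pre}\ell(\theta_m^\top x_{m,i}^\pre,y_{m,i}^\pre),\label{eq:pilot}\\
\hat E_m=\frac1{n^\pre}\sum_{i=1}^{n^\pre}\mu'\big((x_{m,i}^\pre)^\top\theta_m^\pre\big)x_{m,i}^\pre(x_{m,i}^\pre)^\top.\label{eq:Ehat}
\end{gather}
Substituting $\Theta^\pre,\hat E_m$ for $\Theta^*,E_m$ in Section~\ref{sec:known} gives $\hat k,\hat T,\hat\Pi$, a solution $\hat\xi$ of \eqref{eq:design}, and the matrices $\hat J,\hat A_m,\hat G_m$ at $\hat\xi$. If any of these is undefined or $\hat J$ is singular, the algorithm returns an arbitrary policy.

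\paragraph{Estimating $\theta_0^*$.} For $0\le m\le M$, draw $n_m=\lceil\hat\xi_mN/4\rceil$ fresh samples from task $m$. Both budgets are respected when $N\ge4M$ and $n\ge4$. Take one Fisher scoring step:
\begin{align}\label{eq:step}
\hat\theta=\theta_0^\pre+\hat J^{-1}\sum_{m=0}^M\hat\xi_m\hat A_m^\top g_m,\qquad
g_m=\frac1{n_m}\sum_{i=1}^{n_m}\big(y_{m,i}-\mu(x_{m,i}^\top\theta_m^\pre)\big)x_{m,i}.
\end{align}
For $\delta\in(0,1)$, put $\iota_0=\log(4/\delta)$ and $\iota=\log(20M/\delta)$. The confidence set is
\begin{align}\label{eq:conf}
\mathcal C=\Big\{\theta:\ \|\theta-\hat\theta\|_{\hat G_0}^2\le\frac{16\hat k\iota_0}N,\quad \max_{m\in[M]}\|\theta-\hat\theta\|_{\hat G_m}^2\le\frac{32(d-\hat k)\iota}N\Big\}.
\end{align}

\begin{algorithm}[ht]
\caption{Active Multi-Task RLHF with Task-wise Pessimism}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Budgets $N,n$ and confidence level $\delta$.
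\STATE \texttt{Phase 1.} Compute $\Theta^\pre$ and $\hat E_m$ by \eqref{eq:pilot} and \eqref{eq:Ehat}.
\STATE Solve the plug-in version of \eqref{eq:design} for $\hat\xi$.
\STATE \texttt{Phase 2.} Sample according to $\hat\xi$, and form $\hat\theta$ and $\mathcal C$ by \eqref{eq:step} and \eqref{eq:conf}.
\RETURN $\hat\pi\in\argmax_\pi\min_{\theta\in\mathcal C}u_\pi^\top\theta$.
\end{algorithmic}
\end{algorithm}

Our main theorem is proved in Appendix~\ref{app:upper}. Its sample size threshold is polynomial in
\[
p=\max\{2,\ d,\ M,\ B_x,\ B_\theta,\ \kappa,\ \gamma^{-1},\ \sigma_k^{-1},\ \|\theta_0^*\|^{-1},\ \tau,\ \tau^{-1}\}.
\]

\begin{theorem}\label{thm:upper}
There is an absolute constant $c$ with the following property. If Assumptions \ref{as:bound} and \ref{as:id} hold and $N\ge p^c\iota^3$, then with probability at least $1-\delta$, Algorithm~\ref{alg} satisfies
\[
\SubOpt(\hat\pi)\le9\sqrt{\frac{k\,\Ct^*\log(4/\delta)}n}+12\sqrt{\frac{(d-k)\,\Cs^*\log(20M/\delta)}N}.
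\]
In particular, above this threshold, $\hat\pi$ is $\varepsilon$-optimal once
\[
N\ge576\,(d-k)\,\Cs^*\,\iota\,\varepsilon^{-2}\qquad\text{and}\qquad n\ge324\,k\,\Ct^*\,\iota_0\,\varepsilon^{-2}.
\]
\end{theorem}

\begin{remark}[Comparison with \eqref{eq:old}]\leavevmode
\begin{itemize}
\item In \cite{cw}, $C^*=\|u^*\|_{(E+\lambda I)^{-1}}^2$ with $\lambda\to0$ as $\varepsilon\to0$. Under \eqref{eq:comparable}, for $k<d$ and small $\varepsilon$, Proposition~\ref{prop:rel}(c) therefore shows that
\[
N=\mathcal O\big(C^*\|\nu^*\|_1^2(d-k)\,\iota\,\varepsilon^{-2}\big),\qquad n=\mathcal O\big(C^*k\,\iota_0\,\varepsilon^{-2}\big)
\]
suffice. The ratio of these budgets, and hence the threshold, does not depend on $\varepsilon$.
\item The tuning in \cite{cw} uses $k$, $C^*$, $\|\nu^*\|_1$ and a task diversity constant. Algorithm~\ref{alg} uses none of them.
\item Unhelpful sources cost at most a logarithm. If $E_0\succ0$, Proposition~\ref{prop:rel}(b) bounds the error by $\mathcal O(\|u^*\|_{E_0^{-1}}\sqrt{d\iota/n})$, the single-task rate.
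\end{itemize}
\end{remark}

\begin{proof}[\textbf{Proof Sketch of Theorem \ref{thm:upper}}]
Phase 1 recovers the rank and estimates the parameters and Fisher matrices at rate $N^{-1/2}$ (Lemma~\ref{lem:pilot}). Given the pilot, $\hat\theta$ has covariance at most $5\hat J^{-1}/N$ and bias of second order. The trace bounds \eqref{eq:trace} and Bernstein's inequality then give $\theta_0^*\in\mathcal C$ (Lemma~\ref{lem:valid}). The last part of Proposition~\ref{prop:design} is stable under the pilot error, so $\mathcal C$ is narrow in the norm of every design (Lemma~\ref{lem:width}). Pessimism charges only the width of $\mathcal C$ in the direction $u^*$. We bound this width using the design that is best for $u^*$.
\end{proof}

The next two examples illustrate the two ways in which \eqref{eq:comparable} fails.

\begin{example}[Disjoint coverage]\label{ex:disjoint}
Let $d=M+1\ge3$, with standard basis $e_0,\dots,e_M$. Let $\theta_m^*=e_0$ for all $m$, and let $\Omega_m$ be the ball of radius $2$. Take $\mathcal D_0$ uniform on $\{\pm e_0\}$ and $\mathcal D_m$ uniform on $\{\pm e_0,\pm e_m\}$. Every $E_m$ is singular. A matrix of rank at most one has $\Theta_{0j}\Theta_{jm}=\Theta_{0m}\Theta_{jj}$, so on $\Omega$ it satisfies $|\Theta_{jm}|\le2|\Theta_{jj}|+2|1-\Theta_{0j}|$ for $j\ge1$. Hence Assumption~\ref{as:id} holds with $1/\gamma=\mathcal O(M)$. From \eqref{eq:J},
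\[
J(\xi)=\operatorname{diag}\big(\tau\mu'(1),\xi_1/8,\dots,\xi_M/8\big),\qquad \Cs(u)=8\Big(\sum_{j\ge1}|u_j|\Big)^2 .
\]
If $u_1^*,u_2^*\ne0$, no single task covers $u^*$. Still, $N=\mathcal O(M\iota\varepsilon^{-2})$ suffices whenever $\|u^*\|_1\le1$. The shape of $\mathcal C$ matters here. Every design has $\|e_j\|_{J(\xi)^{-1}}^2\ge8M$ for some $j$, so the usual single-ellipsoid bound $d\|u^*\|_{J(\xi)^{-1}}^2\varepsilon^{-2}$ can be of order $M^2\varepsilon^{-2}$.
\end{example}

\begin{example}[Saturation]\label{ex:sat}
Let $d=2$, $M\ge2$ and $\tau=1/M$, and let every $\mathcal D_m$ be uniform on $\{\pm1\}^2$. Set $w_0=w_2=1$, choose $w_1\ge2$ with $w_1^2\mu'(w_1)\le1/M$, and set the other $w_m$ to zero. Consider the two instances $\theta_m^*=w_m(1,\pm\varepsilon)$, with a common sign, and two actions with features $\pm(0,1)$. The wrong action loses $2\varepsilon$.

In both instances $\nu^*$ is supported on source $1$. The allocation $n_m=(|\nu_m^*|/(2\|\nu^*\|_1)+1/(2M))N$ of \cite{cw} thus has $n_2=N/(2M)$. With $n_0=n$ and $\varepsilon$ small, the Kullback--Leibler divergence between the two data laws is
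\[
(2+o(1))\,\varepsilon^2\sum_{m=0}^Mn_mw_m^2\mu'(w_m)\le3\varepsilon^2N/M .
\]
By Pinsker's inequality, any method with this allocation needs $N\ge M/(6\varepsilon^2)$ to succeed with probability $3/4$ on both instances. In contrast, $\Ct^*\to0$ as $\varepsilon\to0$, and taking only $z_2=u^{*\perp}$ nonzero gives $\Cs^*\le1/\mu'(1)+o(1)<6$. So Algorithm~\ref{alg} succeeds with $N=\mathcal O(\varepsilon^{-2}\log M)$.
\end{example}

\subsection{A Lower Bound for Every Configuration of Tasks}

In the next theorem, the task parameters and data distributions are arbitrary. We construct only the context on which the policy is evaluated. The proof is in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $d\ge2$. Fix any $\Theta^*$ and $(\mathcal D_m)$ satisfying Assumptions \ref{as:bound} and \ref{as:id}, and any $\tau,c_{\rm t},c_{\rm s}>0$. There is an evaluation context with finitely many action features such that the following holds for all sufficiently large $N$. For every adaptive randomized algorithm with budgets $N$ and $n=\tau N$, there is a rank-$k$ parameter matrix $\Theta$, with $\|\Theta-\Theta^*\|_F=\mathcal O(N^{-1/2})$, under which:
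\begin{itemize}
\item[(i)] Assumptions \ref{as:bound} and \ref{as:id} hold with the same $\mathcal D_m$ and with $\gamma/2$, and $\Ct^*\le c_{\rm t}$, $\Cs^*\le c_{\rm s}$;
\item[(ii)] with probability at least $1/4$,
\[
\SubOpt(\hat\pi)\ge\frac1{50}\bigg(\sqrt{\frac{(k-1)c_{\rm t}}n}+\sqrt{\frac{(d-k)c_{\rm s}}N}\bigg).
\]
\end{itemize}
\end{theorem}

\begin{remark}
By (i), Theorem~\ref{thm:upper} applies uniformly to the hard instances. The two bounds agree up to logarithms when $k\ge2$, and their source terms agree for every $k$. The lower bound holds even if the learner is told $\Theta^*$ and all $\mathcal D_m$. It is a worst case over action sets of given coverage, and does not exclude faster rates for particular action sets.
\end{remark}

\begin{proof}[\textbf{Proof Sketch of Theorem \ref{thm:lower}}]
Perturb the target along a $J$-orthonormal hypercube, and move the sources along the minimizers in \eqref{eq:J}. By \eqref{eq:trace}, no source carries more than a constant amount of information per coordinate on average. Adaptive task selection therefore cannot help, and Assouad's method applies.
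\end{proof}

\section{Conclusion}

We determined the leading-order sample complexity of active multi-task RLHF, up to logarithms for $k\ge2$, without requiring the tasks to have comparable Fisher information. It is governed by the coverage of the optimal policy under its own best allocation, and it is attained by a design that ignores the policy.

Several questions remain. We have not optimized the polynomial threshold, which may exceed the pilot sample size of \cite{cw}. Our pilot estimator, like theirs, solves a nonconvex problem. We also do not know whether the factor $\log M$ is necessary.

\appendix

\section{Notations}

For a matrix $\Theta$, let $P$ and $Q$ be the orthogonal projections onto its column and row spaces. The orthogonal projection $P_T$ onto its tangent space $T=T(\Theta)$ satisfies $(I-P_T)Z=(I-P)Z(I-Q)$. If $\theta_0\ne0$, define
\[
S_\Theta v=v\,\theta_0^\top\Theta/\|\theta_0\|^2 .
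\]
This matrix lies in $T(\Theta)$, has target column $v$, and has Frobenius norm at most $\|v\|\|\Theta\|/\|\theta_0\|$.

Call $(\Theta,(E_m))$ \emph{regular} if $\theta_0\ne0$, all $E_m\succeq0$, and $\sum_m\|\Delta_m\|_{E_m}^2>0$ for every nonzero $\Delta\in T(\Theta)$.

For $\Delta\in T(\Theta^*)$, put $F=B^\top\Delta$ and $D=(I-BB^\top)\Delta W^+$. Then $\Delta=DW+BF$, and
\begin{align}\label{eq:retract}
\Psi(\Delta):=(B+D)(W+F)=\Theta^*+\Delta+\mathcal O(\|\Delta\|_F^2).
\end{align}
For small $\Delta$, this matrix has rank $k$ and is interior to $\Omega$. Applying Assumption~\ref{as:id} to $\Psi(t\Delta)$ and letting $t\to0$ gives
\begin{align}\label{eq:tangent}
\sum_{m=0}^M\|\Delta_m\|_{E_m}^2\ge\gamma\|\Delta\|_F^2\qquad\text{for all }\Delta\in T(\Theta^*).
\end{align}
Hence the true pair is regular.

\section{Proofs of Propositions \ref{prop:rel} and \ref{prop:design}}\label{app:known}

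This section uses only regularity, so its conclusions also hold for a regular plug-in pair.

\subsection{Auxiliary Lemma}

\begin{lemma}[Information about the target]\label{lem:basic}
For a regular pair and any positive weights $\xi_1,\dots,\xi_M$, the following hold.
\begin{itemize}
\item[(a)] The minimizer in \eqref{eq:J} is unique and linear in $v$. The matrix $J=J(\xi)$ is positive definite, smooth in $\xi$, and continuous in $(P_T,(E_m))$. Moreover,
\begin{align}\label{eq:orth}
\sum_{m=0}^M\xi_mA_m^\top E_m\Delta_m=J\Delta_0\quad(\Delta\in T),\qquad J=\sum_{m=0}^M\xi_mA_m^\top E_mA_m .
\end{align}
\item[(b)] We have $B^\top E_0B\succ0$, $A_mB=0$ for $m\in[M]$, and $JB=\tau E_0B$. The matrix $\Pi$ is the $J$-orthogonal projection onto the range of $B$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Define the operators $R\Delta=\Delta_0$ and $\mathcal I\Delta=[\xi_mE_m\Delta_m]_m$. The form $\langle\Delta,\mathcal I\Delta'\rangle$ is an inner product on $T$. The map $R$ sends $T$ onto $\R^d$, because $RS_\Theta=I$. Thus \eqref{eq:J} is a minimum-norm problem under a surjective linear constraint. Its solution is unique and linear in $v$, and
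\[
J^{-1}=R\,(P_T\mathcal IP_T+I-P_T)^{-1}P_TR^\top\succ0 .
\]
This formula gives smoothness and continuity. The minimizer $Av$ is orthogonal, in the above inner product, to every element of $T$ with zero target column. One such element is $\Delta-A\Delta_0$. Therefore $\langle Av,\mathcal I\Delta\rangle=\langle Av,\mathcal IA\Delta_0\rangle=v^\top J\Delta_0$ for all $v$, which gives \eqref{eq:orth}.

(b) For $w\in\R^k$, the matrix $[Bw,0,\dots,0]$ lies in $T$. Regularity gives $B^\top E_0B\succ0$. This matrix also solves \eqref{eq:J} for $v=Bw$, since the target term is fixed and the other terms vanish. So $A_mB=0$ for $m\in[M]$, and \eqref{eq:orth} gives $JB=\tau E_0B$. Consequently $\Pi=B(B^\top JB)^{-1}B^\top J$.
\end{proof}

\subsection{Task Relevance and Design}

\begin{proof}[Proof of Proposition \ref{prop:rel}]
(a) Note that $B^\top u^\perp=0$. Testing against $\Delta=BF$ and $\Delta=DW$ shows that the constraints $B^\top z_m=0$ and $\sum_mz_m\theta_m^{*\top}=u^\perp\theta_0^{*\top}$ together are equivalent to
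\[
\sum_{m=0}^Mz_m^\top\Delta_m=(u^\perp)^\top\Delta_0\qquad\text{for all }\Delta\in T.
\]
Fix a design and let $v=J^{-1}u^\perp$. For feasible $z$, the range condition and Cauchy--Schwarz give
\[
\|u^\perp\|_{J^{-1}}^2=\sum_{m=0}^Mz_m^\top A_mv\le\Big(\sum_{m=0}^M\frac{\|z_m\|_{E_m^+}^2}{\xi_m}\Big)^{1/2}\|u^\perp\|_{J^{-1}} .
\]
The choice $z_m=\xi_mE_mA_mv$ is feasible by \eqref{eq:orth}, and makes the sum in parentheses equal to $\|u^\perp\|_{J^{-1}}^2$. Hence $\|u^\perp\|_{J(\xi)^{-1}}^2=\min_z\sum_m\|z_m\|_{E_m^+}^2/\xi_m$. Now take the infimum over $\xi$, exchange the two infima, and use $\inf_\xi\sum_{m\ge1}a_m^2/\xi_m=(\sum_{m\ge1}a_m)^2$ for $a_m\ge0$.

(b) The vector $E_0^{-1}\Pi^\top u$ lies in the range of $B$, so it is orthogonal to $u^\perp$. It follows that
\begin{align}\label{eq:pyth}
\|u\|_{E_0^{-1}}^2=\Ct(u)+\|u^\perp\|_{E_0^{-1}}^2 .
\end{align}
Apply (a) with $z_0=u^\perp$ and all other $z_m=0$.

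(c) The first bound follows from \eqref{eq:pyth}. For the second, apply (a) with $z_0=0$ and $z_m=\nu_m^*u^\perp$. By \eqref{eq:comparable} and \eqref{eq:pyth}, $\|u^\perp\|_{E_m^{-1}}^2\le C_2C_1^{-1}\|u^\perp\|_{E_0^{-1}}^2\le C_2C_1^{-2}\|u\|_{E^{-1}}^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:design}]
\textbf{Step 1: Decomposing $J$.} Since $\Pi^\top E_0(I-\Pi)=0$, we have $E_0=\Pi^\top E_0\Pi+(I-\Pi)^\top E_0(I-\Pi)$. With \eqref{eq:orth}, this gives $J=G_0+\sum_{m\ge1}\xi_m^\circ G_m$. By Lemma~\ref{lem:basic}(b), $G_0=\Pi^\top J\Pi=J\Pi$, so $\tr(G_0J^{-1})=k$. The numbers $t_m=\tr(G_mJ^{-1})\ge0$ therefore satisfy $\sum_{m\ge1}\xi_m^\circ t_m=d-k$.

\textbf{Step 2: Using optimality.} Inserting the minimizer for $\xi^\circ$ into the problem for other positive weights $\xi$ shows that
\[
\tau E_0+\sum_{m\ge1}\xi_mA_m^\top E_mA_m-J(\xi)\succeq0,
\]
with equality at $\xi^\circ$. The left side is smooth, so its derivatives vanish there. Thus, at $\xi^\circ$,
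\[
\partial_m\log\det J=\tr(A_m^\top E_mA_mJ^{-1}).
\]
This differs from $t_m$ by a number that does not depend on $m$. First-order optimality gives $\sum_{j\ge1}(\xi_j-\xi_j^\circ)t_j\le0$ for all $\xi\in\Xi$. Taking $\xi_j=\frac12\mathbf 1\{j=m\}+\frac1{2M}$ yields $t_m/2\le d-k$.

\textbf{Step 3: Comparing with other designs.} Let $\Delta=A(I-\Pi)v\in T$. By Lemma~\ref{lem:basic}(b),
\begin{align}\label{eq:witness}
\Delta_0=(I-\Pi)v,\qquad \tau\|\Delta_0\|_{E_0}^2+\|\Delta_m\|_{E_m}^2=\|v\|_{G_m}^2\quad(m\in[M]).
\end{align}
Average these identities with weights $\xi_m$ and apply \eqref{eq:J}.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Put $\eta=\sqrt{\iota/N}$. In this section, $K$ denotes a power of $p$ with an absolute exponent, which may change between occurrences. There are finitely many occurrences, and no exponent depends on $c$. We choose $c$ last, so that $N/\iota^3$ exceeds each power of $p$ that is needed. In particular, $n^\pre\ge N/K$ and $K\eta^3\le1/N$.

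\subsection{The First Step}

\begin{lemma}[Pilot accuracy]\label{lem:pilot}
With probability at least $1-8Me^{-\iota}$,
\[
\hat k=k,\qquad\|\Theta^\pre-\Theta^*\|_F\le K\eta,\qquad\max_m\|\hat E_m-E_m\|\le K\eta .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: Concentration.} Define $\tilde E_m$ by \eqref{eq:Ehat} with $\theta_m^*$ in place of $\theta_m^\pre$. Both $\tilde E_m-E_m$ and the $m$th column of $\nabla\mathcal L(\Theta^*)$ are averages of $n^\pre$ independent centered terms of Frobenius norm at most $K$. Apply Lemma~\ref{lem:bern} to these $2(M+1)\le4M$ averages. With the stated probability,
\[
\|\nabla\mathcal L(\Theta^*)\|_F\le K\eta,\qquad\max_m\|\tilde E_m-E_m\|\le K\eta .
\]

\textbf{Step 2: Curvature.} Let $\Theta\in\Omega$ and $\Delta=\Theta-\Theta^*$. Since $1/\kappa\le\mu'\le1$ on $[-L,L]$, Taylor's theorem gives
\begin{align}\label{eq:curv1}
\mathcal L(\Theta)-\mathcal L(\Theta^*)\ge-K\eta\|\Delta\|_F+\frac1{2\kappa}\sum_m\|\Delta_m\|_{\tilde E_m}^2 .
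\end{align}
If $\rank\Theta\le k$, then Assumption~\ref{as:id} and $K\eta\le\gamma/2$ imply
\begin{align}\label{eq:curv2}
\mathcal L(\Theta)-\mathcal L(\Theta^*)\ge-K\eta\|\Delta\|_F+\frac\gamma{4\kappa}\|\Delta\|_F^2 .
\end{align}

\textbf{Step 3: Identifying the rank.} The minimum in \eqref{eq:pilot} is attained because rank is lower semicontinuous. Note that $\|\Delta\|_F\le K$ on $\Omega$. If $\rank\Theta>k$, then by \eqref{eq:curv1} the penalized objective at $\Theta$ exceeds its value at $\Theta^*$ by at least $N^{-1/4}-K\eta>0$. If $\rank\Theta<k$, then $\|\Delta\|_F\ge\sigma_k$, and by \eqref{eq:curv2} the excess is at least
\[
\gamma\sigma_k^2/(4\kappa)-K\eta-dN^{-1/4}>0 .
\]
Thus $\hat k=k$ and $\mathcal L(\Theta^\pre)\le\mathcal L(\Theta^*)$. Now \eqref{eq:curv2} gives $\|\Theta^\pre-\Theta^*\|_F\le K\eta$. Finally, $|\mu''|\le1$ gives $\|\hat E_m-\tilde E_m\|\le K\eta$.
\end{proof}

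From now on we condition on a pilot sample satisfying Lemma~\ref{lem:pilot}.

\begin{lemma}[Stability of the plug-in quantities]\label{lem:stable}
The pair $(\Theta^\pre,(\hat E_m))$ is regular, and
\[
\|P_{\hat T}-P_T\|+\|\hat\Pi-\Pi\|\le K\eta,\qquad \|\Pi\|,\ \|\hat\Pi\|,\ \|\hat A\|,\ \|\hat J\|,\ \|\hat J^{-1}\|\le K .
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:pert} gives $\|\hat P-P\|\le K\eta$ and $\|P_{\hat T}-P_T\|\le K\eta$. For $\Delta\in\hat T$, applying \eqref{eq:tangent} to $P_T\Delta$ yields
\[
\sum_m\|\Delta_m\|_{\hat E_m}^2\ge(\gamma-K\eta)\|\Delta\|_F^2\ge\tfrac\gamma2\|\Delta\|_F^2 .
\]
Also $\|\theta_0^\pre\|\ge\|\theta_0^*\|/2$, so the pair is regular. All weights $\hat\xi_m$ are at least $\min\{\tau,1/(2M)\}$, and $S_{\Theta^\pre}v$ is feasible in the plug-in version of \eqref{eq:J}. Hence
\[
\|v\|^2/K\le\|\hat Av\|_F^2/K\le v^\top\hat Jv\le K\|v\|^2,
\]
which bounds $\hat A$, $\hat J$ and $\hat J^{-1}$.

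Lastly, $\Pi=(PE_0P+I-P)^{-1}PE_0$. Applying \eqref{eq:tangent} to $[Bw,0,\dots,0]$ shows that $PE_0P+I-P\succeq\min\{\gamma,1\}I$. The same facts hold for $\hat\Pi$, with $\gamma/2$ in place of $\gamma$. The claims on $\Pi$ and $\hat\Pi$ follow from $X^{-1}-Y^{-1}=X^{-1}(Y-X)Y^{-1}$.
\end{proof}

\subsection{The Second Step}

\begin{lemma}[Validity of the confidence set]\label{lem:valid}
With conditional probability at least $1-2e^{-\iota_0}-2Me^{-\iota}$, we have $\theta_0^*\in\mathcal C$.
\end{lemma}

\begin{proof}
\textbf{Step 1: Bias.} Let $\Delta=P_{\hat T}(\Theta^*-\Theta^\pre)$. By Lemma~\ref{lem:pert}, $\|\Theta^*-\Theta^\pre-\Delta\|_F\le K\eta^2$. Taylor expansion of $\mu$ gives $\|\E g_m-E_m(\theta_m^*-\theta_m^\pre)\|\le K\eta^2$. Together with Lemma~\ref{lem:pilot}, these imply $\|\E g_m-\hat E_m\Delta_m\|\le K\eta^2$. By \eqref{eq:orth} for the plug-in pair,
\[
\hat J^{-1}\sum_m\hat\xi_m\hat A_m^\top\hat E_m\Delta_m=\Delta_0 .
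\]
Therefore $\|\E\hat\theta-\theta_0^*\|\le\|\theta_0^\pre+\Delta_0-\theta_0^*\|+K\eta^2\le K\eta^2$.

\textbf{Step 2: Variance.} Let $\zeta_{m,i}=(y_{m,i}-\mu(x_{m,i}^\top\theta_m^\pre))x_{m,i}$. Then $\hat\theta-\E\hat\theta$ is the sum of the independent centered vectors
\[
X_{m,i}=\frac{\hat\xi_m}{n_m}\hat J^{-1}\hat A_m^\top(\zeta_{m,i}-\E\zeta_{m,i}).
\]
Since $\hat\xi_m/n_m\le4/N$, we have $\|X_{m,i}\|\le K/N$. In task $m$,
\[
\E\big[(y-\mu(x^\top\theta_m^\pre))^2\mid x\big]=\mu'(x^\top\theta_m^*)+\big(\mu(x^\top\theta_m^*)-\mu(x^\top\theta_m^\pre)\big)^2,
\]
so $\operatorname{Cov}(\zeta_{m,i})\preceq\hat E_m+K\eta I$. By \eqref{eq:orth} and Lemma~\ref{lem:stable},
\[
\sum_{m,i}\E X_{m,i}X_{m,i}^\top\preceq\frac4N\hat J^{-1}(\hat J+K\eta I)\hat J^{-1}\preceq\frac5N\hat J^{-1}.
\]

\textbf{Step 3: Applying Bernstein's inequality.} Let $G\succeq0$ satisfy $\tr(G\hat J^{-1})\le q$. Then $\|G\|\le q\|\hat J\|\le qK$. The vectors $G^{1/2}X_{m,i}$ have norms at most $K\sqrt q/N$, and their second moments sum to at most $5q/N$. For $1\le t\le\iota$, Lemma~\ref{lem:bern} and Step 1 give, with probability at least $1-2e^{-t}$,
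\[
\|\hat\theta-\theta_0^*\|_G\le\sqrt{10qt/N}+K\sqrt q\,\iota/N\le4\sqrt{qt/N}.
\]
By \eqref{eq:trace} for the plug-in pair, we may take $(G,q,t)=(\hat G_0,k,\iota_0)$ and $(G,q,t)=(\hat G_m,2(d-k),\iota)$ for each $m\in[M]$. A union bound finishes the proof.
\end{proof}

\begin{lemma}[Width of the confidence set]\label{lem:width}
Every $v\in\mathcal C-\hat\theta$ and every design $\xi$ satisfy
\[
\|\Pi v\|_{E_0}^2\le\frac{17k\iota_0}n,\qquad\|(I-\Pi)v\|_{J(\xi)}^2\le\frac{33(d-k)\iota}N .
\]
\end{lemma}

\begin{proof}
Since $\hat J=\hat G_0+\sum_{m\ge1}\hat\xi_m\hat G_m$, we have $\|v\|_{\hat J}^2\le48d\eta^2$, and so $\|v\|\le K\eta$. Lemmas \ref{lem:pilot} and \ref{lem:stable} give
\[
\tau\|\Pi v\|_{E_0}^2\le\|v\|_{\hat G_0}^2+K\eta^3\le17k\iota_0/N,
\]
which is the first claim.

If $k=d$, then $\Pi=I$ and the second claim is trivial. Otherwise let $\hat\Delta=\hat A(I-\hat\Pi)v\in\hat T$, whose norm is at most $K\eta$. Its projection $\Delta'=P_T\hat\Delta$ satisfies $\|\Delta'-\hat\Delta\|_F\le K\eta^2$ and $\|\Delta'_0-(I-\Pi)v\|\le K\eta^2$. Put
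\[
\Delta=\Delta'+S_{\Theta^*}\big((I-\Pi)v-\Delta'_0\big).
\]
Then $\Delta\in T$, $\Delta_0=(I-\Pi)v$ and $\|\Delta-\hat\Delta\|_F\le K\eta^2$. By \eqref{eq:witness} for the plug-in pair, every $m\in[M]$ satisfies
\[
\tau\|\Delta_0\|_{E_0}^2+\|\Delta_m\|_{E_m}^2\le\|v\|_{\hat G_m}^2+K\eta^3\le33(d-k)\iota/N .
\]
Average with weights $\xi_m$ and apply \eqref{eq:J}.
\end{proof}

\subsection{Proof of Main Theorem}

The events of Lemmas \ref{lem:pilot} and \ref{lem:valid} hold together with probability at least $1-10Me^{-\iota}-2e^{-\iota_0}=1-\delta$. On them, $\theta_0^*\in\mathcal C$, so
\[
u_{\hat\pi}^\top\theta_0^*\ge\min_{\theta\in\mathcal C}u_{\hat\pi}^\top\theta\ge\min_{\theta\in\mathcal C}u^{*\top}\theta .
\]
As $\mathcal C$ is symmetric about $\hat\theta$, it follows that $\SubOpt(\hat\pi)\le2\max_{v\in\mathcal C-\hat\theta}u^{*\top}v$. For every design $\xi$, Cauchy--Schwarz gives
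\[
u^{*\top}v=u^{*\top}\Pi v+(u^{*\perp})^\top(I-\Pi)v\le\sqrt{\Ct^*}\,\|\Pi v\|_{E_0}+\|u^{*\perp}\|_{J(\xi)^{-1}}\|(I-\Pi)v\|_{J(\xi)} .
\]
Apply Lemma~\ref{lem:width} and take the infimum over $\xi$. The theorem follows because $2\sqrt{17}<9$ and $2\sqrt{33}<12$. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Put $h=1/(8\sqrt N)$. In this section, $\mathcal O(\cdot)$ and $o(\cdot)$ refer to $N\to\infty$. They may depend on the fixed data of the theorem, but not on the algorithm. The matrices $J,A_m,G_m$ are computed at $\Theta^*$ and $\xi^\circ$.

\subsection{The Hard Instances}

Choose a $J$-orthonormal basis $v_1,\dots,v_d$ such that $v_1$ is parallel to $\theta_0^*$ and $v_1,\dots,v_k$ span the range of $B$. By Lemma~\ref{lem:basic}(b), $\Pi v_j=0$ for $j>k$. Set
\[
\alpha_j=\sqrt{\frac{c_{\rm t}}{2\tau(k-1)}}\quad(2\le j\le k),\qquad \alpha_j=\sqrt{\frac{c_{\rm s}}{2(d-k)}}\quad(k<j\le d).
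\]
We call these two ranges of indices \emph{blocks}, and omit a block if it is empty. Let $\rho$ be concentrated on one context $s_\circ$. Both its actions $a$ and the instances $b$ are indexed by $\{\pm1\}^{\{2,\dots,d\}}$. With $\Psi$ from \eqref{eq:retract}, define
\[
\phi(s_\circ,a)=\sum_{j\ge2}\alpha_ja_jJv_j,\qquad \Theta^b=\Psi\Big(h\sum_{j\ge2}b_jAv_j\Big).
\]
For large $N$, each $\Theta^b$ has rank $k$. Since $v_j^\top J\theta_0^*=0$ for $j\ge2$,
\begin{align}\label{eq:hard}
\theta_m^b=\theta_m^*+h\sum_{j\ge2}b_jA_mv_j+\mathcal O(h^2),\qquad
\phi(s_\circ,a)^\top\theta_0^b=h\sum_{j\ge2}\alpha_ja_jb_j+\mathcal O(h^2).
\end{align}

\begin{lemma}[Admissibility]\label{lem:adm}
For large $N$, every $\Theta^b$ satisfies part (i) of Theorem~\ref{thm:lower}.
\end{lemma}

\begin{proof}
\textbf{Step 1: The assumptions.} Assumption~\ref{as:bound} holds because $\Theta^*$ is interior to $\Omega$. Let $q(\Delta)=(\sum_m\|\Delta_m\|_{E_m}^2)^{1/2}$. Take $\Theta\in\Omega$ of rank at most $k$, and put $\Delta=\Theta-\Theta^b$.

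If $\|\Delta\|_F\ge\sqrt h$, then Assumption~\ref{as:id} and the triangle inequality give $q(\Delta)\ge\sqrt\gamma\|\Delta\|_F-\mathcal O(h)$. If $\|\Delta\|_F<\sqrt h$, then $\Theta$ has rank $k$, with $k$th singular value at least $\sigma_k/2$. Lemma~\ref{lem:pert}, applied to $(\Theta,\Theta^b)$ and to $(\Theta^*,\Theta^b)$, then gives $\|\Delta-P_T\Delta\|_F=\mathcal O(\sqrt h)\|\Delta\|_F$, and we apply \eqref{eq:tangent} to $P_T\Delta$.

In both cases, $q(\Delta)\ge(\sqrt\gamma-\mathcal O(\sqrt h))\|\Delta\|_F$ uniformly in $\Theta$. The Fisher matrices at $\Theta^b$ are $E_m+\mathcal O(h)$, so Assumption~\ref{as:id} holds there with $\gamma/2$.

\textbf{Step 2: Coverage.} Let $u=\phi(s_\circ,a)$. At $\Theta^*$, the identities $B^\top JB=\tau B^\top E_0B$ and $\Pi^\top J=J\Pi$ give
\[
\Ct(u)=\tau\sum_{j=2}^k\alpha_j^2\le\frac{c_{\rm t}}2,\qquad\|u^\perp\|_{J(\xi^\circ)^{-1}}^2=\sum_{j>k}\alpha_j^2\le\frac{c_{\rm s}}2 .
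\]
With $\xi^\circ$ held fixed, both left sides are continuous at $\Theta^*$ among rank-$k$ matrices, by Lemmas \ref{lem:basic} and \ref{lem:pert}. There are finitely many actions, so the coverage bounds hold at every $\Theta^b$ for large $N$.
\end{proof}

\subsection{Information and Suboptimality}

Let $\mathbb P_b$ be the law of the whole interaction under $\Theta^b$, including the output. Let $b^j$ be $b$ with coordinate $j$ flipped.

\begin{lemma}[Information per coordinate]\label{lem:kl}
For large $N$ and every $b$, the average of $\mathrm{KL}(\mathbb P_b\|\mathbb P_{b^j})$ over $j$ in either block is at most $1/8$.
\end{lemma}

\begin{proof}
The divergence between Bernoulli laws with logits $t$ and $t'$ equals $\frac12\mu'(\bar t)(t-t')^2$ for some $\bar t$ between them. By \eqref{eq:hard}, one sample of task $m$ thus contributes $2h^2\|A_mv_j\|_{E_m}^2+\mathcal O(h^3)$. Let $\bar n_m$ be the expected number of queries to task $m$ under $\mathbb P_b$. These numbers do not depend on $j$, and they satisfy $\bar n_0\le\tau N$ and $\sum_{m\ge1}\bar n_m\le N$. The chain rule for adaptive sampling \cite[Lemma 15.1]{ls} gives
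\[
\mathrm{KL}(\mathbb P_b\|\mathbb P_{b^j})=2h^2\sum_{m=0}^M\bar n_m\|A_mv_j\|_{E_m}^2+o(1).
\]
For $j\le k$, we have $A_mv_j=0$ for $m\in[M]$ and $\tau\|v_j\|_{E_0}^2=1$. The divergence is then at most $2h^2N+o(1)=1/32+o(1)$.

For $j>k$, we have $\tau\|v_j\|_{E_0}^2+\|A_mv_j\|_{E_m}^2=\|v_j\|_{G_m}^2$. Since $\sum_{j=1}^dv_jv_j^\top=J^{-1}$, the trace bound \eqref{eq:trace} yields
\[
\sum_{j>k}\mathrm{KL}(\mathbb P_b\|\mathbb P_{b^j})\le2h^2N\max_{m\in[M]}\tr(G_mJ^{-1})+o(1)\le\frac{d-k}{16}+o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\hat a=\hat\pi(s_\circ)$. For every $b$ and $j$, Pinsker's inequality gives
\[
\mathbb P_b(\hat a_j\ne b_j)+\mathbb P_{b^j}(\hat a_j=b_j)\ge1-\sqrt{\mathrm{KL}(\mathbb P_b\|\mathbb P_{b^j})/2}.
\]
Average over uniform $b$ and over $j$ in a block. By Lemma~\ref{lem:kl} and Jensen's inequality, the average error probability in each block is at least $\frac12(1-\frac14)=\frac38$. Define
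\[
Z=\frac{\sum_j\alpha_j\mathbf 1\{\hat a_j\ne b_j\}}{\sum_j\alpha_j}\in[0,1].
\]
The weights are constant on blocks, so $\E_bZ\ge3/8$ for some $b$. For this $b$, we have $\mathbb P_b(Z\ge1/8)\ge1/4$. On that event, comparing $\hat a$ with the action $b$ in \eqref{eq:hard} gives
\[
\SubOpt(\hat\pi)\ge\frac h4\sum_j\alpha_j-\mathcal O(h^2)=\frac1{32\sqrt2}\bigg(\sqrt{\frac{(k-1)c_{\rm t}}n}+\sqrt{\frac{(d-k)c_{\rm s}}N}\bigg)-\mathcal O(1/N).
\]
Since $d\ge2$ and $32\sqrt2<50$, part (ii) follows for large $N$. Part (i) is Lemma~\ref{lem:adm}.
\end{proof}

\section{Important Lemmas}

\begin{lemma}[Vector Bernstein inequality]\label{lem:bern}
Let $X_i$ be finitely many independent centered vectors in a Euclidean space, with $\|X_i\|\le b$ and $\sum_i\E\|X_i\|^2\le V$. For every $t>0$, with probability at least $1-2e^{-t}$,
\[
\Big\|\sum_iX_i\Big\|\le\sqrt{2Vt}+\tfrac23bt .
\]
\end{lemma}

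\begin{proof}
This is the Bernstein form of the Bennett-type bound in \cite[Theorem 3.4]{pinelis}, specialized to a Hilbert space.
\end{proof}

The last lemma is standard in low-rank recovery; see \cite{wei}. We include its short proof.

\begin{lemma}[Perturbation of tangent spaces]\label{lem:pert}
Let $\Theta,\Theta'$ have rank $k$, with column projections $P,P'$ and tangent spaces $T,T'$. Put $\epsilon=\|\Theta-\Theta'\|_F$, and let $\sigma$ be the $k$th singular value of $\Theta$. Then
\[
\|P-P'\|\le\epsilon/\sigma,\qquad\|P_T-P_{T'}\|\le2\epsilon/\sigma,\qquad\|(I-P_{T'})(\Theta-\Theta')\|_F\le\epsilon^2/\sigma .
\]
\end{lemma}

\begin{proof}
Orthogonal projections of equal rank satisfy $\|P-P'\|=\|(I-P')P\|$, and $(I-P')P=(I-P')(\Theta-\Theta')\Theta^+$. This proves the first bound. Transposing gives the same bound for the row projections $Q,Q'$. The second bound then follows from $(I-P_T)Z=(I-P)Z(I-Q)$. For the third, observe that
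\[
(I-P')(\Theta-\Theta')(I-Q')=(I-P')P\,(\Theta-\Theta')(I-Q').\qedhere
\]
\end{proof}

\end{document}
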